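# Pruning for GNNs Revisited: A Short Proof of Equal Expressiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Ma et al. (2025) says that a graph neural network (GNN) whose $k$-th layer aggregates $a_k$ times is, after $l$ layers, at least as expressive as $a_1+\dots+a_l$ rounds of the Weisfeiler-Lehman (WL) test, provided the sequence $a_k$ satisfies a subset-sum condition. This paper makes three points. 1) One short induction proves the theorem, with equality in place of inclusion and without the condition. 2) The theorem requires repeated injective aggregation, as in the authors' Algorithm 5. It is false if a layer only collects the endpoints of walks. 3) The companion claims for pruned $K$-Path GNNs, and for pruned 2-Hop GNNs on regular graphs, are false as stated. The claim for strongly regular graphs is true and has a short proof.

## 1. Introduction

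A message passing GNN alternates two steps. Each node aggregates the features of its neighbors, and then combines the result with its own feature. When both steps are injective, $t$ layers have the power of $t$ rounds of the WL test (Xu et al., 2019; Morris et al., 2019). Ma et al. (2025), cited below as [M], propose to remove most of the combination steps. Their main result, [M, Theorem 4.1], says that no power is lost if the numbers of aggregations between consecutive combinations form a *viewable* sequence.

The only earlier argument we know for this result is theirs. It translates both tests into a matrix language, seeks a normal form for vector expressions, and generates the normal forms by subset sums. The normal form step is incorrect (Section 2.4).

We replace the whole argument by one observation. Every coloring determines the constant coloring, and aggregation preserves the relation "determines". Starting from constant features, a later aggregate therefore determines every earlier one, and a combination step adds no information wherever it is placed. For the ordinary WL test this fact is classical (Appendix A). Our contribution is to see that it settles the pruning theorem for all sequences at once. The proof uses no outside result.

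We also examine the other equivalence claims of [M]. Where a claim fails, we give an explicit pair of graphs that can be checked by hand.

## 2. Preliminaries

### 2.1. Notations

Graphs are finite, simple and undirected. As in [M, Section 4], edges carry no features, all nodes start with the same feature, and aggregation and combination functions are injective. Double braces denote multisets.

We write $N(v)$ for the set of neighbors of $v$, and $N^k_{hop}(v)$ for the set of nodes at distance exactly $k$ from $v$. The multisets $N^k_{walk}(v)$ and $N^k_{path}(v)$ list the endpoints of the walks and paths of length $k$ from $v$, with one entry for each walk or path.

For a sequence $a_k$ of positive integers, put $S_0=0$ and $S_l=a_1+\dots+a_l$. The sequence is *viewable* if, for every $l$, each of $1,\dots,S_l$ is a subset sum of $a_1,\dots,a_l$. Binary expansion shows that $a_k=2^{k-1}$ is viewable.

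Given two graphs $G$ and $G'$, a *coloring* is a function on the nodes of their disjoint union. The constant coloring is $\mathbf 1$. A coloring *separates* the graphs if its multisets of values on $G$ and on $G'$ differ. Following [M], we write $(G,G')\in GI^l_{\mathcal A}$ if the coloring computed by $l$ layers of algorithm $\mathcal A$ does not separate them.

### 2.2. Comparing Colorings

We say that $x$ *determines* $y$, written $x\succeq y$, if $y=f\circ x$ for some function $f$. In that case $x$ separates the graphs whenever $y$ does. We write $x\equiv y$ if each determines the other. In particular, $f\circ x\equiv x$ when $f$ is injective.

Define the aggregation operator $D$ by

$$(Dx)(v)=\{\!\{x(u)\mid u\in N(v)\}\!\}.$$

If $y=f\circ x$, then $(Dy)(v)$ is obtained by applying $f$ to each element of $(Dx)(v)$. Hence

$$x\succeq y\quad\Longrightarrow\quad Dx\succeq Dy. \tag{1}$$

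In particular, $D$ preserves $\equiv$.

### 2.3. Graph Neural Networks

**Message Passing Framework.** The WL test starts from $\chi^0=\mathbf 1$ and computes

$$\chi^t=COB^t\big(\chi^{t-1},\,AGG^t(D\chi^{t-1})\big).$$

The functions $AGG^t$ and $COB^t$ act node by node and are the same for both graphs.

**$K$-Path and $K$-Hop Frameworks.** Each layer aggregates separately over $N^k_{path}(v)$, respectively $N^k_{hop}(v)$, for $k=1,\dots,K$. It then combines the $K$ results with the current feature of $v$. We denote these frameworks by $K\text{-}P$ and $K\text{-}H$.

### 2.4. Deficiency of the Earlier Argument

The argument in [M, Appendix E.4] rests on [M, Lemma E.5]. That lemma says that the walk counts $A^t\mathbf 1$ for $t\le k$, where $A$ is the adjacency matrix, determine every vector expression of degree at most $k$ in the matrix language for WL.

However, walk counts are strictly weaker than the WL test (Powers & Sulaiman, 1982; Chen et al., 2021). Appendix B.3 gives an expression of degree 2 that is not determined by the walk counts of all lengths together.

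## 3. Pruned Message Passing Framework

### 3.1. The $a_k$-walk Framework

In [M, Equation (9) and Algorithm 5], layer $l$ aggregates $a_l$ times and then combines once. Starting from $H^0=\mathbf 1$, it computes

$$m_0=H^{l-1},\qquad m_t=AGG^l_t(Dm_{t-1})\quad(1\le t\le a_l),\qquad H^l=COB^l(H^{l-1},m_{a_l}).$$

We call this the *$a_k$-walk framework*. The functions $AGG^l_t$ may be equal or different. All the functions are injective and $D$ preserves $\equiv$, so

$$H^l\equiv\big(H^{l-1},\,D^{a_l}H^{l-1}\big). \tag{2}$$

The WL test is the case $a_1=a_2=\dots=1$.

In [M, Equation (7)] the message is instead written as one aggregation of $\{\!\{H^{l-1}(u)\mid u\in N^{a_l}_{walk}(v)\}\!\}$. We call this the *endpoint variant*. Equation (9) of [M] identifies the two descriptions. They agree when aggregation is plain summation, but they differ for injective aggregation, so we treat both.

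### 3.2. Pruned $K$-Path and $K$-Hop Frameworks

In the pruned frameworks of [M, Equations (10)–(15)], layer $l$ keeps only the aggregations with $\min(l,K)\le k\le K$. We denote them by $PR\,K\text{-}P$ and $PR\,K\text{-}H$. For $K=2$, the first layer uses $k=1,2$ and every later layer uses only $k=2$.

## 4. Expressiveness of the Pruned Frameworks

### 4.1. Expressive Power of the $a_k$-walk Framework

[M, Theorem 4.1] asserts that $GI^l_{a_k\text{-walk}}\subseteq GI^{S_l}_{WL}$ for every viewable sequence and every $l\ge1$. We prove the following stronger statement.

**Theorem 4.1.** *For every sequence $a_k$ of positive integers, every pair of graphs and every $l\ge0$,*

$$H^l\equiv D^{S_l}\mathbf 1\equiv\chi^{S_l}.$$

*In particular, $GI^l_{a_k\text{-walk}}=GI^{S_l}_{WL}$.*

The proof is in Appendix B.1. The theorem shows that only the total number of aggregations matters, even for the partition of the nodes. Thus [M, Theorem 4.3], which claims that viewability is necessary, does not hold for this framework.

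The next theorem shows that the endpoint variant cannot be substituted in [M, Theorem 4.1].

**Theorem 4.2.** *There are two graphs on 28 nodes that the WL test separates in two rounds, but that the endpoint variant with $a_k=2^{k-1}$ does not separate at any depth.*

The proof, in Appendix B.3, allows arbitrary aggregation and combination functions in the endpoint variant. It therefore also covers implementations that compute the message as $A^{a_l}H^{l-1}$.

### 4.2. Expressive Power of the Pruned $K$-Path and $K$-Hop Frameworks

[M, Theorem 4.4] claims that $GI^L_{PR\,K\text{-}P}=GI^L_{K\text{-}P}$ for all $K$ and $L$. The graphs of Theorem 4.2 refute this at $K=2$.

**Theorem 4.3.** *For every $L\ge2$, $GI^L_{PR\,2\text{-}P}\not\subseteq GI^L_{2\text{-}P}$.*

[M, Theorem 4.5] claims that pruning loses no power for the 2-Hop framework on regular graphs, or for the $K$-Hop framework on strongly regular graphs. Only the second claim holds.

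**Theorem 4.4.** *(a) There is a pair of 4-regular graphs on 40 nodes that lies in $GI^L_{PR\,2\text{-}H}\setminus GI^L_{2\text{-}H}$ for every $L\ge2$.*

*(b) For all $K,L\ge1$, a pair of strongly regular graphs lies in $GI^L_{PR\,K\text{-}H}$ if and only if it lies in $GI^L_{K\text{-}H}$.*

The proofs are in Appendices B.4 and B.5.

## 5. Complexity

To match $L=2^l-1$ rounds of the WL test, the sequence $a_k=2^{k-1}$ uses $l$ combination steps. By Theorem 4.1, a single layer with $a_1=L$ achieves the same with one combination step. Both schedules perform $L$ injective aggregations, each of which reads every edge in both directions. The saving that the theorem guarantees is therefore in combination steps and their parameters. The number of aggregations is unchanged.

## 6. Conclusion

With constant initial features, the WL test and every $a_k$-walk framework compute the colorings $D^t\mathbf 1$, up to renaming. This proves the main theorem of [M] without matrix languages or subset sums. The counterexamples show the limit of pruning: combination steps can be removed freely, but replacing neighbor aggregation by aggregation over distant endpoints can lose information at every depth.

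## References

Angluin, D. Local and global properties in networks of processors. In *STOC*, 1980.

Brijder, R., Geerts, F., Van den Bussche, J., and Weerwag, T. On the expressive power of query languages for matrices. *ACM Transactions on Database Systems*, 44, 2019.

Chen, L., Chen, Z., and Bruna, J. On graph neural networks versus graph-augmented MLPs. In *ICLR*, 2021. arXiv:2010.15116.

Feng, J., Chen, Y., Li, F., Sarkar, A., and Zhang, M. How powerful are K-hop message passing graph neural networks. In *NeurIPS*, 2022. arXiv:2205.13328.

Geerts, F. On the expressive power of linear algebra on graphs. *Theory of Computing Systems*, 65, 2021.

Godsil, C. and Royle, G. *Algebraic Graph Theory*. Springer, 2001.

Krebs, A. and Verbitsky, O. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. In *LICS*, 2015. arXiv:1407.3175.

[M] Ma, D., Chen, J., Yang, W., Gao, S., and Chen, S. Pruning for GNNs: Lower complexity with comparable expressiveness. In *ICML*, PMLR 267:41854–41889, 2025.

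Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

Powers, D. L. and Sulaiman, M. M. The walk partition and colorations of a graph. *Linear Algebra and its Applications*, 48, 1982.

Ramana, M. V., Scheinerman, E. R., and Ullman, D. Fractional isomorphism of graphs. *Discrete Mathematics*, 132, 1994.

Verbitsky, O. and Zhukovskii, M. Canonization of a random graph by two matrix-vector multiplications. In *ESA*, 2023. arXiv:2312.03686.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? In *ICLR*, 2019.

Yamashita, M. and Kameda, T. Computing on anonymous networks: Part I. *IEEE Transactions on Parallel and Distributed Systems*, 7, 1996.

# Appendix

## A. Related Work

**Pruned GNNs.** The frameworks and the statement of the main theorem are due to Ma et al. (2025). Their analysis uses the matrix language of Brijder et al. (2019) and Geerts (2021).

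**Iterated degrees and views.** The colorings $D^t\mathbf 1$ are the iterated degree sequences of fractional isomorphism theory (Ramana et al., 1994). They are also the unlabeled form of the truncated views of Yamashita & Kameda (1996). The identity $\chi^t\equiv D^t\mathbf 1$, which is the case $a_k=1$ of Theorem 4.1, is well known. So is the idea behind it, that a deeper view determines a shallower one. The related description of WL colors by universal covers goes back to Angluin (1980); see Krebs & Verbitsky (2015, Lemma 2.6 and footnote 1). Our induction proves the classical identity along with the general case.

**Walk counts.** Powers & Sulaiman (1982) and Verbitsky & Zhukovskii (2023) separate walk counts from color refinement. The closest predecessor of Theorem 4.2 is Chen et al. (2021, Proposition 1). They give two graphs that two WL rounds separate, but that node-wise functions of the vectors $A^t\mathbf 1$ do not. Our pair must also withstand repeated aggregation of nonlinearly updated features. We verify it with quotient matrices of equitable partitions, a standard tool (Godsil & Royle, 2001, Chapter 9).

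**$K$-Hop GNNs.** Feng et al. (2022) study the unpruned $K$-Hop framework, including its limits on distance-regular graphs. Theorem 4.4(b) reflects the same limitation.

## B. Proofs

### B.1. Proof of Theorem 4.1

**Theorem 4.1 (restated).** *For every sequence $a_k$ of positive integers and every $l\ge0$, $H^l\equiv D^{S_l}\mathbf 1\equiv\chi^{S_l}$.*

*Proof.* Every coloring determines the constant one, so $D^{a_l}\mathbf 1\succeq\mathbf 1$ for each $l\ge1$. Applying (1) to this relation $S_{l-1}$ times gives

$$D^{S_l}\mathbf 1\succeq D^{S_{l-1}}\mathbf 1. \tag{3}$$

We have $H^0=D^{S_0}\mathbf 1$. If $H^{l-1}\equiv D^{S_{l-1}}\mathbf 1$, then (2) and (3) give

$$H^l\equiv\big(D^{S_{l-1}}\mathbf 1,\;D^{S_l}\mathbf 1\big)\equiv D^{S_l}\mathbf 1 .$$

By induction, $H^l\equiv D^{S_l}\mathbf 1$ for all $l$. For the sequence $1,1,\dots$ this reads $\chi^t\equiv D^t\mathbf 1$ for all $t$. Hence $H^l\equiv\chi^{S_l}$, and one of these colorings separates the graphs exactly when the other does. $\square$

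### B.2. A Lemma for the Remaining Proofs

A *rule* $R$ assigns to each node $v$ a multiset $R(v)$ of nodes. Examples are $N^k_{walk}$, $N^k_{path}$ and $N^k_{hop}$. Put

$$(D_Rx)(v)=\{\!\{x(u)\mid u\in R(v)\}\!\}.$$

Implication (1) holds for $D_R$ by the same argument as for $D$. We call $R$ *compatible* with a coloring $p$ if $p\succeq D_Rp$.

**Lemma B.1.** *Suppose that $p\succeq H^1$. Suppose also that each $H^l$ with $l\ge2$ is a node-wise function of $H^{l-1}$ and of colorings $D_RH^{l-1}$, where each $R$ is compatible with $p$. Then $p\succeq H^l$ for all $l\ge1$.*

*Proof.* If $p\succeq H^{l-1}$, then $p\succeq D_Rp\succeq D_RH^{l-1}$ for each such $R$. Thus $p$ determines every input of layer $l$, and hence its output. $\square$

### B.3. Proof of Theorem 4.2

*Proof.* We construct the two graphs as follows.

- **The graph $G$.** Start with $K_4$. For each of its six edges, keep the edge and also join its ends by a path with two new inner nodes. Then add two disjoint copies of the octahedron $K_{2,2,2}$.
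- **The graph $G'$.** Start with a cycle $z_1z_2\cdots z_{24}$. Add two nodes, each adjacent to $z_2,z_4,\dots,z_{12}$. Add two more, each adjacent to $z_{14},z_{16},\dots,z_{24}$.

Each graph has 12 nodes of degree 2, 4 nodes of degree 6 and 12 nodes of degree 4. Number these classes 1, 2, 3 in this order, and let $p$ be the degree coloring. It does not separate the graphs.

Every node of class $i$ has $Q_{ij}$ neighbors of class $j$ in $G$, and $Q'_{ij}$ in $G'$, where

$$Q=\begin{pmatrix}1&1&0\\3&3&0\\0&0&4\end{pmatrix},\qquad Q'=\begin{pmatrix}0&0&2\\0&0&6\\2&2&0\end{pmatrix},\qquad Q^2=Q'^2=\begin{pmatrix}4&4&0\\12&12&0\\0&0&16\end{pmatrix}.$$

The graph $G$ has two adjacent nodes of degree 4, and $G'$ does not. Hence $\chi^2\equiv(p,Dp)$ separates the graphs, as does every later WL coloring.

By induction on $t$, the number of walks of length $t$ from a node of class $i$ into class $j$ is $(Q^t)_{ij}$ in $G$ and $(Q'^t)_{ij}$ in $G'$. These numbers agree for even $t$, so $N^t_{walk}$ is compatible with $p$ for even $t$.

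In the endpoint variant with $a_k=2^{k-1}$, the first layer sees only the degree, so $p\succeq H^1$. All later layers use walks of even length. Lemma B.1 gives $p\succeq H^l$ for every $l\ge1$, so no $H^l$ separates the graphs. $\square$

*Remark B.2.* This pair also refutes [M, Lemma E.5]. Since $Q\mathbf 1=Q'\mathbf 1$ and $Q^2=Q'^2$, we have $Q^t\mathbf 1=Q'^t\mathbf 1$ for all $t$. Any degree-preserving bijection between the graphs therefore preserves all walk counts. However, the expression $A\,\mathrm{diag}(A\mathbf 1)A\mathbf 1$, which has degree 2 in the sense of [M], sums the squared degrees of a node's neighbors. Its values on the three classes are $40,120,64$ in $G$ and $32,96,80$ in $G'$.

### B.4. Proof of Theorem 4.3

*Proof.* Take $G$, $G'$ and $p$ from Appendix B.3. A walk of length 2 from $v$ is a path unless it returns to $v$, and exactly $\deg(v)$ such walks return. In both graphs, the number of paths of length 2 from a node of class $i$ into class $j$ is therefore the $(i,j)$ entry of

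$$Q^2-\mathrm{diag}(2,6,4).$$

So $N^2_{path}$ is compatible with $p$.

In both the pruned and the unpruned framework, the first layer records the degree and the number of paths of length 2. Hence $H^1\equiv p$. In the pruned framework all later layers use only $N^2_{path}$, so by Lemma B.1 it never separates the graphs. In the unpruned framework $H^L\succeq H^2\succeq(p,Dp)$ for $L\ge2$, so it does separate them. $\square$

### B.5. Proof of Theorem 4.4

*Proof of (a).* Let $p(v)=|N^2_{hop}(v)|$. We use three 4-regular graphs on 20 nodes.

- $F_1$ is the Cartesian product of the Petersen graph with $K_2$. Each node has six nodes at distance 2 in its own Petersen copy and three in the other, so $p=9$.
- $F_2$ has node set $\mathbb Z_{20}$, with $i$ adjacent to $i\pm1$ and $i\pm3$. The nodes at distance 2 from $i$ are $i\pm2$, $i\pm4$ and $i\pm6$, so $p=6$.
- $B$ is bipartite. Its ten left nodes are the pairs $(i,\varepsilon)\in\{1,\dots,5\}\times\{0,1\}$. Its ten right nodes are the 2-element subsets $e$ of $\{1,\dots,5\}$. We join $(i,\varepsilon)$ to $e$ when $i\in e$. Any two left nodes have a common neighbor, so $p=9$ on the left. Each 2-element subset meets six others, so $p=6$ on the right.

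Compare $F=F_1\sqcup F_2$ with $F'=B\sqcup B$. Each has 20 nodes with $p=9$ and 20 with $p=6$, so $p$ does not separate them. All degrees are equal, so $H^1\equiv p$ in both frameworks.

In both graphs, nodes at distance 2 have the same value of $p$. The multiset of $p$-values on $N^2_{hop}(v)$ thus consists of $p(v)$ copies of $p(v)$, and $N^2_{hop}$ is compatible with $p$. By Lemma B.1, the pruned framework never separates $F$ and $F'$.

Adjacent nodes have equal values of $p$ in $F$ and different values in $F'$, so $(p,Dp)$ separates the graphs. The unpruned framework has $H^L\succeq(p,Dp)$ for $L\ge2$, so it separates them too. $\square$

*Proof of (b).* Consider a strongly regular graph with $n$ nodes and degree $r$, in which any two distinct nonadjacent nodes have $\mu$ common neighbors. If $\mu>0$, every node has $n-1-r$ nodes at distance 2 and none farther away. If $\mu=0$ or the graph is complete, then $N^k_{hop}(v)$ is empty for all $k\ge2$. Hence the coloring

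$$p(v)=\big(|N^1_{hop}(v)|,\dots,|N^K_{hop}(v)|\big)$$

is constant on each graph of the pair.

For $k\le K$, the multiset of $p$-values on $N^k_{hop}(v)$ therefore consists of $|N^k_{hop}(v)|$ copies of $p(v)$. This multiset is determined by $p(v)$, so every rule used by either framework is compatible with $p$.

Both frameworks have $H^1\equiv p$. Lemma B.1 then gives $p\succeq H^L\succeq H^1\equiv p$ in both. Each framework thus separates the pair exactly when $p$ does. $\square$
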